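# Difference-in-Differences for Mediation Analysis Using Unlinked Cross Sections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Difference-in-differences (DiD) mediation analysis in repeated cross sections groups baseline respondents by a mediator that is realized only after treatment. We ask what can be learned about natural effects on the treated when the baseline sample does not record this mediator. For a binary treatment and a mediator with $K$ categories, parallel trends alone yield an interval, which we characterize. We then assume that the control outcome distribution in each category changes over time only by a location shift. Without covariates, and with bounded shifts, bounded second moments and category probabilities bounded away from zero, we construct confidence sets for the indirect effect that are valid at every sample size $n$ and have expected total length $O(n^{-1/(K^2-K+2)})$. They require neither point identification nor a rank condition. No valid procedure has worst-case expected length of smaller order than $n^{-1/(2\lfloor (K+1)^2/4\rfloor)}$. The minimax rate is therefore $n^{-1/4}$ for two categories, $n^{-1/8}$ for three, and $n^{-\Theta(1/K^2)}$ in general, with the exact exponent left open for $K\ge4$. For a binary mediator, double machine learning retains the rate $n^{-1/4}$ when covariates enter the trend additively and nuisance functions are estimated faster than $n^{-1/4}$.

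*Keywords:* Difference-in-differences, mediation, repeated cross sections, partial identification, minimax rates, finite mixtures, machine learning.

## 1 Introduction

One attraction of difference-in-differences (DiD) is that it does not require a panel. If treatment is assigned by region or by an eligibility rule, respondents to a baseline survey can be classified as treated or untreated without ever being interviewed again. Huber and Oberhänsli (2026) extend DiD to mediation analysis and cover repeated cross sections as well as panels. Their formulas compare outcome trends within groups defined by the treatment and the post-treatment mediator. They therefore need the future mediator of each baseline respondent.

This information may be available from a register. For individual behavior such as a medical checkup, however, an ordinary repeated survey does not contain it, because the baseline respondents leave the study before the mediator is realized. Their checkup status at baseline is no substitute, since it defines different groups of people. We call such cross sections *unlinked* and ask how much they reveal about direct and indirect effects.

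The answer has three parts. First, under parallel trends alone, the effects are identified only up to an interval, which is often wide.

Second, much more can be learned if the control outcome distribution in each of the $K$ mediator categories changes only by a shift. The baseline distribution is then a mixture of $K$ observed distributions with unknown shifts. Without covariates, and under boundedness and overlap conditions, we obtain finite-sample confidence sets of expected total length $O(n^{-1/(K^2-K+2)})$, whatever the shapes of these distributions.

Third, the quadratic dependence on $K$ is unavoidable. There are smooth designs with equally likely control categories on which no valid confidence set improves uniformly on $n^{-1/(2\lfloor (K+1)^2/4\rfloor)}$. The two bounds coincide for $K=2$ and $K=3$, and their exponents differ by less than a factor of two for every $K$. With linked data the rate is $n^{-1/2}$.

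This paper belongs to the literature on DiD with mediators, which includes Deuchert et al. (2019), Schenk (2024), Deng et al. (2026) and Ban et al. (2026). To our knowledge, this literature always observes baseline outcomes jointly with the later mediator. A missing *treatment* indicator in one period has been studied by Botosaru and Gutierrez (2018), who use a proxy, and by Fan and Manzanares (2017), who derive bounds. Our first result adapts the familiar data combination argument behind such bounds; see also Cross and Manski (2002).

The closest work to our main results is Loh (2019), on regression with a discrete regressor and a fully independent binary instrument. Our shift model has this form, with the period as the instrument. Loh shows that the identified set is finite when enough moments exist and gives a consistent set estimator. He obtains a root-$n$ estimator when the solution is unique and a Jacobian is invertible. Finiteness is therefore not our contribution. What we add is a uniform rate without uniqueness or invertibility, together with a lower bound whose exponent has the same order in $K$.

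Slow rates are also known for finite mixtures, under Wasserstein loss. For $K$ Gaussian components, the rate is $n^{-1/(4K-2)}$ with unknown weights (Heinrich and Kahn, 2018; Wu and Yang, 2020), $n^{-1/(2K)}$ with equal weights (Hundrieser et al., 2025), and $n^{-1/(8K-4)}$ with unknown weights and variances (Nguyen et al., 2026). All these denominators are linear in $K$. Allowing the components to have different shapes makes the denominator quadratic, even though both shapes and weights are observed.

Two ideas in the proofs come from algebra. Reznick (2001) counts exact linear dependences among powers of polynomials by treating a Wronskian as a polynomial in the exponent. Our upper bound develops a quantitative version for approximate dependences, which remains valid when components nearly coincide. Our lower bound combines a cyclic configuration with correcting terms, as does the example of Molluzzo presented by Reznick (2001, Example 12).

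Section 2 gives the bounds under parallel trends, and Section 3 introduces stable shapes. Section 4 contains the confidence sets, the lower bound and the extension to covariates. Section 5 works through an example, and Section 6 concludes. Proofs are in the Appendix.

## 2 Identification under parallel trends in unlinked cross sections

Let $D\in\{0,1\}$ be the treatment group, $T\in\{0,1\}$ the period, $M\in\{1,\dots,K\}$ the post-treatment mediator with $K\ge2$, and $X$ the covariates. Potential outcomes and mediators are $Y_t(d,m)$ and $M(d)$, with $M=M(D)$ and $Y_t=Y_t(D,M)$. Outcomes are integrable. We write $E_{dt}$ for expectations given $D=d,T=t$, and

$$p_m(X)=\Pr(M=m\mid D=0,X),\qquad q_m(X)=\Pr(M=m\mid D=1,X).$$

The first two assumptions restate Assumptions 1–5 of Huber and Oberhänsli (2026), with slightly stronger forms of no anticipation and common support.

**Assumption 1 (Conditional parallel trends):** *Covariates are unaffected by $D$ and $M$, and $Y_0(d,m)=Y_0$. Given $(D,X)$, the joint distribution of potential outcomes and mediators does not depend on $T$. Moreover:*

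*(a) for every $m$, $E[Y_1(0,m)-Y_0\mid D=d,M=m,X]$ takes the same value $\tau_m(X)$ for $d=0,1$;*

*(b) $E[Y_1(0,M(0))-Y_0\mid D=d,X]$ is the same for $d=0,1$.*

**Assumption 2 (Common support):** *For a known $\kappa\in(0,1/K]$, $p_m(X)\ge\kappa$ for all $m$, and the density ratio of $X$ between any two $(D,T)$ cells is at most $1/\kappa$.*

**Assumption 3 (Unlinked samples):** *There are four independent i.i.d. samples of size $n$, one from each $(D,T)$ cell. They record $(Y_0,X)$ if $T=0$ and $(Y_1,M,X)$ if $T=1$.*

Under Assumption 1, the natural indirect effect on the treated is

$$\theta=E_{11}[Y_1(0,M(1))-Y_1(0,M(0))]=E_{11}\Big[\sum_m\{q_m(X)-p_m(X)\}\,\tau_m(X)\Big].\tag{1}$$

The natural direct effect is the ordinary covariate-adjusted DiD contrast minus the right side of (1). This remains true without part (b). The ordinary contrast does not involve the mediator, so we concentrate on $\theta$.

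The missing ingredient in (1) is $E[Y_0\mid D=0,M=m,X]$. It varies with $m$ when people sort into mediator categories on their outcome levels, which is the reason for differencing within categories.

Put $V=q_M(X)/p_M(X)-1$. Let $Q_V(\cdot\mid X)$ and $Q_0(\cdot\mid X)$ be the conditional quantile functions of $V$ and $Y_0$ among controls, and let $\theta^\circ=E_{11}[E[VY_1\mid D=0,X]]$. All three are identified.

**Proposition 1.** *Under Assumptions 1–3, the identified set for $\theta$ is*

$$\Big[\theta^\circ-E_{11}\!\int_0^1\! Q_V(v\mid X)Q_0(v\mid X)\,dv,\ \ \theta^\circ-E_{11}\!\int_0^1\! Q_V(1-v\mid X)Q_0(v\mid X)\,dv\Big].$$

*It is a single point if and only if, for almost every $X$, either $q(X)=p(X)$ or $Y_0$ is degenerate among controls.*

Appendix A gives the proof. For example, take no covariates, two equally likely control categories, and a normal baseline outcome with unit variance. The half-width is then $2\sqrt{2/\pi}\,|q_2-p_2|$. If $q\ne p$, the sign of $\theta$ is determined only when the post-period control means of the two categories differ by more than about 1.6 baseline standard deviations.

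## 3 Identification under stable outcome shapes

Huber and Oberhänsli motivate parallel trends by an outcome model with an additive time-invariant unobservable. If the remaining error is stationary, that model restricts distributions as well as means. We use this restriction for the control group only.

**Assumption 4 (Stable shapes):** *There are constants $a_1,\dots,a_K$ and a function $\gamma$ such that $Y_1-a_m-\gamma(X)$ and $Y_0$ have the same distribution given $D=0$, $M=m$ and $X$. For a known $B>0$, $\max_m|a_m|\le B$ and $E_{01}[Y_0^2]\le B^2$.*

This is a time homogeneity condition of the kind studied by Chernozhukov et al. (2013). It permits arbitrary differences in level and shape across categories, and it leaves the outcomes of the treated unrestricted. It excludes changes in dispersion within categories and interactions between $M$ and $X$ in the control trend. The binary-mediator simulation designs of Huber and Oberhänsli satisfy it. It implies

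$$\theta=\sum_m\beta_ma_m,\qquad \beta_m=E_{11}[q_m(X)-p_m(X)].$$

Suppose for now that there are no covariates, and set $\gamma=0$. Define the identified functions

$$c_m(s)=E_{01}[I\{M=m\}e^{isY_1}],\qquad c_0(s)=E_{00}[e^{isY_0}].$$

Undoing the shifts must reproduce the baseline distribution:

$$\sum_{m=1}^Kc_m(s)e^{-isa_m}=c_0(s).\tag{2}$$

For $K=2$, the information in (2) is visible in the variance decomposition among controls:

$$\operatorname{Var}(Y_0)-\sum_mp_m\operatorname{Var}(Y_1\mid M=m)=p_1p_2\{E[Y_0\mid M=2]-E[Y_0\mid M=1]\}^2.$$

The missing baseline gap is thus known up to sign. In general, (2) can have several solutions, and its Jacobian can be singular at them. Inference requires a bound on the set of *approximate* solutions that survives both problems.

The next proposition supplies this bound. For an integer $J\ge1$, let

$$N_J=1+J(J-1)/2.$$

**Proposition 2.** *There is a constant $C_J$, depending only on $J$, with the following property. Let $c_{lj}$, for $1\le l\le N_J$ and $0\le j\le J$, be arbitrary complex numbers, and let $\nu>0$ and $\varepsilon\ge0$. Let $S$ consist of the $\xi\in\mathbb C^J$ with $|\xi_1|=\dots=|\xi_J|=1$ that satisfy*

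$$\Big|\sum_{j=1}^Jc_{lj}\xi_j^l-c_{l0}\Big|\le\varepsilon\qquad\text{and}\qquad\Big|\sum_{j\in G}c_{lj}\xi_j^l\Big|\ge\nu\tag{3}$$

*for every $l$ and every nonempty $G\subseteq\{1,\dots,J\}$. Then $S$ has at most $C_J$ connected components, each of diameter at most $C_J(\varepsilon/\nu)^{1/N_J}$.*

The proof is in Appendix B. To apply the result to (2), take

$$J=K,\qquad \sigma=\frac{\kappa}{6BN_K},\qquad c_{lm}=c_m(l\sigma),\qquad \xi_m=e^{-i\sigma a_m}.$$

The second condition in (3) then holds automatically. Indeed, for $|s|\le\kappa/(6B)$ and any candidate $\tilde a\in[-B,B]^K$,

$$\operatorname{Re}\{c_m(s)e^{-is\tilde a_m}\}=E_{01}\big[I\{M=m\}\cos\{s(Y_0+a_m-\tilde a_m)\}\big]\ge\kappa-\tfrac12s^2(3B)^2\ge\kappa/2.\tag{4}$$

Setting $\varepsilon=0$ shows that $N_K$ fixed frequencies already confine $\theta$ to finitely many values.

Proposition 2 also applies to the model of Loh (2019) with $K+1$ regressor values, after normalizing the regression function at one of them. Each $c_m$ is then a difference between the two instrument groups. The second condition in (3) holds at small frequencies if the regression function and the conditional second moments of the error are bounded, and the instrument changes the probability of every nonempty proper set of regressor values.

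## 4 Estimation

Since $\theta$ need not be point identified, we report a confidence set and measure precision by its total length, that is, its Lebesgue measure $|\cdot|$. The construction inverts a test in the manner of Anderson and Rubin (1949).

Let $\mathcal P$ be the class of models without covariates that satisfy Assumptions 1–4 with $\gamma=0$ and given $K,\kappa,B$. Fix $\alpha\in(0,1)$.

**Algorithm:**

1. Compute the sample means $\hat c_{lm}$ corresponding to $c_m(l\sigma)$, for $1\le l\le N_K$ and $0\le m\le K$. Compute the differences in sample shares $\hat\beta_m=\hat q_m-\hat p_m$.
2. With $\varepsilon_n=\{2(K+1)(N_K+1)/(\alpha n)\}^{1/2}$, form
$$\hat{\mathcal A}=\Big\{a\in[-B,B]^K:\ \max_l\Big|\sum_{m=1}^K\hat c_{lm}e^{-il\sigma a_m}-\hat c_{l0}\Big|\le\varepsilon_n\Big\}.$$
3. Report $\hat\Theta=\{\sum_m\hat\beta_ma_m+e:\ a\in\hat{\mathcal A},\ |e|\le B\varepsilon_n\}$.

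The threshold is conservative and is chosen to keep the guarantee simple.

**Proposition 3.** *For every $n$ and $P\in\mathcal P$, $\Pr_P(\theta\in\hat\Theta)\ge1-\alpha$. There is a constant $C$, depending only on $K,\kappa,B,\alpha$, such that*

$$\sup_{P\in\mathcal P}E_P|\hat\Theta|\le Cn^{-1/(K^2-K+2)}.$$

*If, at a fixed $P$, the real Jacobian of the equations (2) at $s=\sigma,\dots,N_K\sigma$ has rank $K$ at each of their solutions in $[-B,B]^K$, then $E_P|\hat\Theta|=O(n^{-1/2})$.*

The same procedure thus attains the parametric rate in regular cases. One such case is $K=2$ with normal categories of unequal variances. There $|c_1(s)/c_2(s)|$ differs between the two frequencies, so the columns of the Jacobian cannot be proportional.

The next result shows that no procedure does much better in the worst case.

**Proposition 4.** *Fix mediator distributions $p$ and $q$ with $\min_mp_m\ge\kappa$. Suppose that some $r\ge2$ categories have equal $p_m$ but do not all have equal $q_m$. Let $\mathcal P_{p,q}\subset\mathcal P$ contain the models with these mediator distributions. There is $c>0$ such that, for every $n$, every confidence set $\tilde\Theta$ with coverage at least $1-\alpha$ on $\mathcal P_{p,q}$ satisfies*

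$$\sup_{P\in\mathcal P_{p,q}}E_P|\tilde\Theta|\ge c\,n^{-1/\{2r(K+1-r)\}}.$$

*In particular, the minimax expected length over $\mathcal P$ is at least of order $n^{-1/(2\lfloor(K+1)^2/4\rfloor)}$.*

Equal control probabilities arise, for instance, when the mediator is coded in control-group tertiles or quintiles. Appendices C and D prove the two propositions, and Table 1 compares them.

**Table 1: Worst-case expected length of confidence sets for $\theta$ over $\mathcal P$**

| categories $K$ | lower bound | upper bound |
|:-:|:-:|:-:|
| 2 | $n^{-1/4}$ | $n^{-1/4}$ |
| 3 | $n^{-1/8}$ | $n^{-1/8}$ |
| 4 | $n^{-1/12}$ | $n^{-1/14}$ |
| 5 | $n^{-1/18}$ | $n^{-1/22}$ |

We now restore the covariates, using double machine learning (Chernozhukov et al., 2018). At a given frequency $s$, let

$$Z_m=I\{M=m\}e^{isY_1},\quad Z_0=e^{isY_0},\quad \mu_m(X)=E_{01}[Z_m\mid X],\quad \mu_0(X)=E_{00}[Z_0\mid X].$$

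Assumption 4 gives $\sum_m\mu_m(X)e^{-isa_m}=e^{is\gamma(X)}\mu_0(X)$. Taking squared moduli removes the unknown function $\gamma$. With $\Psi_{mk}=E_{01}[\mu_m\bar\mu_k]$, we obtain

$$\sum_{m,k=1}^K\Psi_{mk}\,e^{-is(a_m-a_k)}=\Psi_{00}.\tag{5}$$

Let $\omega_0$ be the density ratio of $X$ in cell $(D,T)=(0,1)$ relative to cell $(0,0)$, and $\omega_1$ that of cell $(1,1)$ relative to cell $(0,1)$. Let $\hat E_{dt}$ denote a sample mean in which nuisance functions are cross-fitted over a fixed number of folds. The estimators are

$$\begin{aligned}
\hat\Psi_{mk}&=\hat E_{01}\big[\hat\mu_m\bar Z_k+Z_m\bar{\hat\mu}_k-\hat\mu_m\bar{\hat\mu}_k\big]\qquad(m,k\ge1),\\
\hat\Psi_{00}&=\hat E_{01}\big[|\hat\mu_0|^2\big]+2\operatorname{Re}\hat E_{00}\big[\hat\omega_0\bar{\hat\mu}_0(Z_0-\hat\mu_0)\big],\\
\hat\beta_m&=\hat E_{11}\big[I\{M=m\}-\hat p_m\big]-\hat E_{01}\big[\hat\omega_1(I\{M=m\}-\hat p_m)\big].
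\end{aligned}$$

Set $J=K(K-1)$ and $\sigma=\kappa/(6BN_J)$. Run steps 2 and 3 with the estimated version of (5) at $s=\sigma,\dots,N_J\sigma$ and with threshold $\varepsilon_n=A/\sqrt n$.

**Proposition 5.** *Let Assumptions 1–4 hold. Suppose that the nuisance estimates are bounded by a known constant, satisfy $\sum_m\hat p_m=1$, and have $L^2$ errors $o_P(n^{-1/4})$. There is a constant $A$, depending only on this bound, $K$, $\alpha$ and the number of folds, such that $\liminf_n\Pr(\theta\in\hat\Theta)\ge1-\alpha$ and $|\hat\Theta|=O_P(n^{-1/(2N_J)})$.*

For a binary mediator $N_J=2$, so the rate remains $n^{-1/4}$ with an unknown trend $\gamma(X)$ and covariate distributions that change over time. We make no optimality claim for this version when $K\ge3$. The proof is in Appendix C.

## 5 Illustration

The following example shows why a third category is so costly. Take three equally likely control categories, and let $U$ be normal with moment generating function $\psi$. In the post-period, the outcome in category 3 is distributed as $U$. In categories 1 and 2 it is distributed as $U$ plus an independent standard exponential variable.

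Suppose that the baseline distributions are these distributions shifted by

$$u=(\delta-\delta^2/2,\ \ -\delta-\delta^2/2,\ \ \delta^2).$$

Then $a=-u$ and $\theta=(q_2-q_1)\delta+O(\delta^2)$. For $z<1$, the moment generating function of the pooled baseline outcome is

$$\frac{\psi(z)}{3(1-z)}\Big\{2\cosh(z\delta)e^{-z\delta^2/2}+(1-z)e^{z\delta^2}\Big\}=\frac{\psi(z)}{3(1-z)}\big\{3-z+O(\delta^4)\big\}.$$

Moving the first two categories apart has no first-order effect on the pooled distribution. A much smaller movement of the third category cancels the entire second-order effect, and symmetry removes the third order. A change of order $\delta$ in the indirect effect thus leaves a trace of order $\delta^4$. At the corresponding rate $n^{-1/8}$, halving the length of a confidence set takes 256 times as many observations.

In the general construction, $r$ categories move cyclically, so that their movement enters the pooled distribution only through powers of one quantity of size $\delta^r$. Each of the other $K-r$ categories cancels one power. The first surviving term has order $\delta^{r(K+1-r)}$.

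## 6 Conclusion

Knowing the future mediator of baseline respondents matters a great deal for DiD mediation analysis. Without it, parallel trends give only bounds. Stable outcome shapes restore finite identification and allow valid confidence sets, which shrink at the parametric rate in regular cases. In the worst case, however, the sample size needed for total length $\delta$ grows as $\delta^{-\Theta(K^2)}$, compared with $\delta^{-2}$ for linked data. The exact exponent for $K\ge4$ remains open, as does inference when covariates and the mediator interact in the control trend.

## Appendix

### A Sharp bounds under parallel trends

*Proof of Proposition 1.* By (1), $\theta=\theta^\circ-E_{11}[E[VY_0\mid D=0,X]]$. With fixed marginals, the expectation of a product is largest under the comonotone coupling and smallest under the countermonotone coupling (Cambanis et al., 1976). Applying this given $X$ yields the bounds.

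Mixtures of the two couplings attain every intermediate value. Each extends to a coupling of $(M,Y_0)$ by drawing $M$ given $(V,X)$. It remains to embed any such coupling in a model. Given $X$, use the following construction in both periods.

For controls, draw $(M,Y_0)$ from the coupling, and draw $Y_1$ from its observed distribution given $(M,X)$. Set $M(0)=M(1)=M$ and $Y_1(d,m)=Y_1$. This determines $\tau_m(X)$.

For the treated, draw $Y_0$ and $(M(1),Y_1)$ independently from their observed distributions, and independently draw $M(0)\sim p(X)$. Set $Y_1(1,m)=Y_1$ and $Y_1(0,m)=Y_0+\tau_m(X)$. This model reproduces the data and satisfies Assumption 1.

Finally, the width of the interval given $X$ is

$$\tfrac12\int_0^1\{Q_V(v\mid X)-Q_V(1-v\mid X)\}\{Q_0(v\mid X)-Q_0(1-v\mid X)\}\,dv.$$

The integrand is nonnegative. It vanishes if either variable is degenerate, and otherwise it is positive near $v=1$. Since $V$ has conditional mean zero, it is degenerate exactly when $q(X)=p(X)$. ∎

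### B The set of approximate solutions

We first prove an algebraic inequality and then transfer it to the real numbers.

**Lemma B.1.** *Let $F\supset\mathbb Q$ be a field with a non-Archimedean absolute value $\|\cdot\|$ that is trivial on $\mathbb Q$, and with a derivation satisfying $\|f'\|\le\|f\|$. Let $\lambda_1,\dots,\lambda_J\in F$, suppose that $\eta=\max_j\|\lambda_j\|\in(0,1]$, and put $G=\{j:\|\lambda_j\|=\eta\}$. There is $l\in\{1,\dots,N_J\}$ such that any $b_1,\dots,b_J\in F$ with $b_j'=l\lambda_jb_j$ satisfy*

$$\Big\|\sum_{j\in G}b_j\Big\|\le\eta^{-N_J}\Big\|\Big(\sum_{j=1}^Jb_j\Big)'\Big\|.$$

*Proof.* Discard indices with $\lambda_j=0$, and add together the $b_j$ that share the same $\lambda_j$. This changes neither norm in the inequality and can only lower $N_J$. We may therefore assume that the $\lambda_j$ are distinct and nonzero. Write $N=N_J$.

*Step 1: A linear system.* Introduce an indeterminate $z$ with $z'=0$. Define polynomials in $F[z]$ by

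$$H_{0j}=1,\qquad H_{k+1,j}=H_{kj}'+z\lambda_jH_{kj}.$$

For $k\ge1$, $H_{kj}$ is divisible by $z$ and has leading term $\lambda_j^kz^k$. Hence $W=\det(H_{kj}/z)_{k,j=1}^J$ has degree $N-1$, with leading coefficient $\det(\lambda_j^k)\ne0$. There are thus unique $y_1,\dots,y_J\in F(z)$ with

$$\sum_{k=1}^Jy_kH_{kj}=I\{j\in G\},\qquad j=1,\dots,J.\tag{B.1}$$

By Cramer's rule, $v_k=zWy_k$ is a polynomial.

*Step 2: A bound at large $z$.* For $R\ge1$, the Gauss norm $\|\sum f_kz^k\|_R=\max_k\|f_k\|R^k$ is multiplicative and extends to $F(z)$. By the quotient rule, $\|h'\|_R\le\|h\|_R$ on $F(z)$. We claim that

$$\|y_k\|_R\le1\qquad\text{whenever }R>1/\eta.\tag{B.2}$$

Fix such an $R$ and an index $j^*\in G$. Let $\mathcal O=\{h\in F(z):\|h\|_R\le1\}$, and let $\Bbbk$ be its residue field. Put $\zeta=z\lambda_{j^*}$, so that $\|\zeta\|_R>1$. Let $\partial$ denote the derivation, and put $\nabla=\zeta^{-1}\partial$.

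For $h\in\mathcal O$ we have the operator identity $\nabla h=h\nabla+\zeta^{-1}h'$, with $\|\zeta^{-1}h'\|_R<1$. The operators $\sum h_k\nabla^k$ with $h_k\in\mathcal O$ therefore form a ring $\mathcal O[\nabla]$. Reducing their coefficients defines a ring homomorphism onto the commutative ring $\Bbbk[x]$.

Put $\lambda_0=0$, and introduce symbols $e_0,\dots,e_J$ with $\partial e_j=z\lambda_je_j$. Then $\partial^ke_j=H_{kj}e_j$ for $j\ge1$. For nonzero $h\in F(z)$, the operator

$$\nabla-\lambda_j/\lambda_{j^*}-\zeta^{-1}h'/h$$

annihilates $he_j$ and belongs to $\mathcal O[\nabla]$. It reduces to $x-\chi_j$, where $\chi_j$ is the residue of $\lambda_j/\lambda_{j^*}$. Note that $\chi_j\ne0$ exactly when $j\in G$.

Start from the identity operator and process the indices $j\in G$ in turn. If the current operator sends $e_j$ to $he_j$, multiply it on the left by the factor above, using $1$ in place of $h$ if $h=0$. The result $\mathcal L_1$ has order $|G|$, annihilates $e_j$ for $j\in G$, and reduces to $\prod_{j\in G}(x-\chi_j)$.

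The same construction for $G^c=\{0,\dots,J\}\setminus G$ gives an operator $\mathcal L_0$ of order $|G^c|$ that annihilates the remaining $e_j$ and reduces to $x^{|G^c|}$.

The two reductions are coprime. Hence the $J+1$ operators

$$\nabla^k\mathcal L_1\quad(0\le k<|G^c|),\qquad\nabla^k\mathcal L_0\quad(0\le k<|G|)$$

reduce to a basis of the polynomials of degree at most $J$. The determinant of their coefficient matrix is therefore a unit of $\mathcal O$, and the identity operator is an $\mathcal O$-linear combination of them.

Let $\Pi$ be the part of this combination that involves $\mathcal L_0$. It has order at most $J$ and satisfies $\Pi e_j=I\{j\in G\}e_j$ for $j=0,\dots,J$. Its coefficients in powers of $\partial$ lie in $\mathcal O$, because $\zeta^{-1}\in\mathcal O$ and $\mathcal O$ is closed under differentiation. The constant coefficient vanishes because $\Pi e_0=0$. The other coefficients solve (B.1), so they equal the $y_k$. This proves (B.2).

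*Step 3: Evaluation at an integer.* By (B.2) and $\deg W=N-1$,

$$\|v_k\|_1\le\|v_k\|_R\le R\|W\|_R\le R^N\|W\|_1.$$

Letting $R\downarrow1/\eta$ gives $\|v_k\|_1\le\eta^{-N}\|W\|_1$.

By Lagrange interpolation, the coefficients of $W$ are rational linear combinations of $W(1),\dots,W(N)$. Some $l\le N$ therefore has $\|W(l)\|\ge\|W\|_1>0$. For this $l$, the $k$th derivative of $b_j$ is $H_{kj}(l)b_j$. Multiplying (B.1) by $zW$ and setting $z=l$ gives

$$lW(l)\sum_{j\in G}b_j=\sum_{k=1}^Jv_k(l)\Big(\sum_{j=1}^Jb_j\Big)^{(k)}.$$

Now $\|v_k(l)\|\le\eta^{-N}\|W(l)\|$, and further differentiation does not increase the norm. The claim follows. ∎

*Proof of Proposition 2.* We use three standard facts; see Basu et al. (2006).

- The fibers of a fixed semialgebraic family have a bounded number of connected components.
- Puiseux series over a real closed field form a real closed field.
- A first-order sentence with coefficients in a real closed field is true there if and only if it is true in a real closed extension (the Tarski–Seidenberg principle).

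After dividing by $\nu$, assume that $\nu=1$. Write $N=N_J$, and identify $\xi$ with $x\in\mathbb R^{2J}$ under the maximum norm. The compact sets $S=S(c,\varepsilon)$ form a semialgebraic family depending only on $J$. This bounds the number of components.

Suppose that a component has diameter $\delta\in(0,2]$. Some coordinate $k$ then ranges over an interval of length $\delta$ on that component. If $x^0$ minimizes this coordinate on the component, then

$$\text{for every }t\in[0,1]\text{ there is }x\in S(c,\varepsilon)\text{ with }x_k=x^0_k+\delta t\text{ and }\max_h|x_h-x_h^0|\le\delta.\tag{B.3}$$

If the diameter bound failed for every constant, the following sentence would be true over $\mathbb R$: for every $\rho>0$ there are $c$, $x^0$, $k$, $\delta\in(0,2]$ and $\varepsilon\in[0,\rho\delta^N]$ satisfying (B.3). It would then be true in the field $F_0$ of real Puiseux series. Take $\rho$ to be the positive infinitesimal series variable, and fix corresponding parameters in $F_0$.

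Next, order $\mathbb R(t)$ so that the indeterminate $t$ lies in $(0,1)$. Let $F_1\supset F_0$ be the field of Puiseux series in $\rho$ over the real closure of $\mathbb R(t)$. Statement (B.3) transfers to $F_1$. Apply it to the element $t$, obtaining $x\in F_1^{2J}$.

On $F=F_1[i]$, set $\|f\|=2^{-\operatorname{ord}_\rho f}$. The derivation $d/dt$ extends to the coefficient field, which is algebraic over $\mathbb R(t)$, and then coefficientwise to $F$. It preserves $F_1$, vanishes on $F_0[i]$, and satisfies $\|f'\|\le\|f\|$. Moreover, $|f|\le|g|$ implies $\|f\|\le\|g\|$.

By (B.3), $\|x_h'\|\le\|x_h-x_h^0\|\le\|\delta\|$ for all $h$, while $x_k'=\delta$. Since $\|\xi_j\|=1$, the elements $\lambda_j=\xi_j'/\xi_j$ satisfy $\max_j\|\lambda_j\|=\|\delta\|\in(0,1]$. Take $l$ and $G$ from Lemma B.1, and put $b_j=c_{lj}\xi_j^l$. By (3),

$$1\le\Big\|\sum_{j\in G}b_j\Big\|\le\|\delta\|^{-N}\Big\|\Big(\sum_jb_j-c_{l0}\Big)'\Big\|\le\|\delta\|^{-N}\|\varepsilon\|\le\|\rho\|=\tfrac12,$$

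which is a contradiction. ∎

### C Coverage and length

*Proof of Proposition 3.* Let $\Delta_l=\sum_{m=0}^K|\hat c_{lm}-c_{lm}|$ for $1\le l\le N_K$, and let $\Delta_0=\sum_m|\hat\beta_m-\beta_m|$. The Cauchy–Schwarz inequality and $\sum p_m=\sum q_m=1$ give $E\Delta_l^2\le2(K+1)/n$ for every $l\ge0$.

By Markov's inequality and a union bound, $\max_l\Delta_l\le\varepsilon_n$ with probability at least $1-\alpha$. On this event the true $a$ lies in $\hat{\mathcal A}$ by (2), and $|\theta-\sum\hat\beta_ma_m|\le B\varepsilon_n$. This proves coverage.

Outside an event of probability $O(1/n)$, uniformly over $\mathcal P$, all $|\hat c_{lm}-c_{lm}|$ are at most $\kappa/4$. By (4), the map $a\mapsto(e^{-i\sigma a_m})_m$ then sends $\hat{\mathcal A}$ into the set of Proposition 2 with coefficients $\hat c$, $\nu=\kappa/4$ and $\varepsilon=\varepsilon_n$. Since $\sigma B<1$, this map has a Lipschitz inverse on its image.

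Hence $\hat{\mathcal A}$ is covered by at most $C_K$ sets of diameter $O(\varepsilon_n^{1/N_K})$. As $\sum|\hat\beta_m|\le2$, it follows that $|\hat\Theta|=O(\varepsilon_n^{1/N_K}+\varepsilon_n)$. On the exceptional event, $|\hat\Theta|\le4B+2B\varepsilon_n$. Taking expectations and using $2N_K=K^2-K+2$ gives the uniform bound.

For the last claim, let $g(a)$ collect the residuals of the $N_K$ population equations. Its zero set $\mathcal Z$ in the cube is nonempty and finite. The rank condition near $\mathcal Z$ and compactness elsewhere give $\operatorname{dist}(a,\mathcal Z)\le C_P\max_l|g_l(a)|$ throughout the cube. Every point of $\hat{\mathcal A}$ is therefore within $C_P(\varepsilon_n+\max_l\Delta_l)$ of $\mathcal Z$. This radius has expectation $O(n^{-1/2})$. ∎

*Proof of Proposition 5.* Write $e_m=\hat\mu_m-\mu_m$. Given the training folds, the fold averages for $\Psi_{mk}$, $\Psi_{00}$ and $\beta_m$ have respective biases

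$$-E_{01}[e_m\bar e_k],\qquad -E_{01}|e_0|^2-2\operatorname{Re}E_{00}[(\hat\omega_0-\omega_0)\bar{\hat\mu}_0e_0],\qquad E_{01}[(\hat\omega_1-\omega_1)(\hat p_m-p_m)].$$

All are $o_P(n^{-1/2})$ by the Cauchy–Schwarz inequality and Assumption 2. The summands are bounded, so the conditional variances are at most a known constant divided by $n$. Chebyshev's inequality yields an $A$ such that the sum of all absolute estimation errors is at most $A/\sqrt n$ with probability at least $1-\alpha-o(1)$. Coverage follows as before.

For the length, let $(M^*,Y_0^*)$ be a conditionally independent copy of $(M,Y_0)$ given $X$ among controls. For $\tilde a\in[-B,B]^K$, put $h=a_m-a_k-\tilde a_m+\tilde a_k$, so that $|h|\le4B$. For $|s|\le\kappa/(6B)$,

$$\operatorname{Re}\{\Psi_{mk}e^{-is(\tilde a_m-\tilde a_k)}\}=E_{01}\big[I\{M=m,M^*=k\}\cos\{s(Y_0-Y_0^*+h)\}\big]\ge\kappa^2-\tfrac12s^2(6B)^2\ge\kappa^2/2.$$

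With probability tending to one, the same expression with $\hat\Psi_{mk}$ is at least $\kappa^2/4$. Apply Proposition 2 to the $J$ variables $e^{-i\sigma(a_m-a_k)}$, $m\ne k$, moving the diagonal terms of (5) into the constant. The vectors of differences $a_m-a_k$ for $a\in\hat{\mathcal A}$ are then covered by boundedly many sets of diameter $O(n^{-1/(2N_J)})$. Since $\sum_m\hat\beta_m=0$ and $\hat\beta$ is bounded, $\sum_m\hat\beta_ma_m$ is a Lipschitz function of these differences. The length bound follows. ∎

### D The lower bound

*Proof of Proposition 4.* Label the $r$ categories $1,\dots,r$ so that $\tilde q=\sum_{m\le r}q_me^{2\pi im/r}\ne0$. This is possible because exchanging two unequal $q_m$ changes $\tilde q$. Put $\ell=K-r$ and $L=r(\ell+1)$.

*Step 1: The shifts.* For small $\delta>0$ and $\varphi\in[0,2\pi]$, let

$$x_m=\delta\cos(\varphi+2\pi m/r)\quad(m\le r),\qquad w=\delta^r\cos(r\varphi).$$

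With $\mathsf T_r$ the Chebyshev polynomial, $\prod_{m\le r}(x-x_m)=2^{1-r}\{\delta^r\mathsf T_r(x/\delta)-w\}$. Give $\delta$ weight $1$ and $w$ weight $r$. By Newton's identities, $\sum_{m\le r}x_m^k$ is a polynomial in $(\delta,w)$, homogeneous of weight $k$.

For constants $\Lambda_1,\dots,\Lambda_\ell$, define

$$u_m=x_m-\frac1{rp_1}\sum_{j=1}^\ell\Lambda_jw^j\quad(m\le r),\qquad u_{r+j}=\frac{\Lambda_jw^j}{p_{r+j}}\quad(1\le j\le\ell).$$

Since $\sum x_m=0$ and $p_1=\dots=p_r$, we have $\sum_mp_mu_m=0$.

*Step 2: The shapes.* Set $\Phi_m=1$ for $m\le r$. We choose the constants $\Lambda_j$ and polynomials $\Phi_{r+j}(z,\delta)$ with $\Phi_{r+j}(0,\delta)=1$. Consider

$$\Gamma=\sum_mp_m\Phi_m(z,\delta)e^{zu_m},$$

which is a power series in $(\delta,w)$ whose coefficients are polynomials in $z$. The aim is that no term of weight below $L$ contains $w$.

Suppose that the choices with index below $j$ have been made. Provisionally set the remaining constants to zero and the remaining polynomials to one. The coefficients of $z^0$ and $z^1$ in $\Gamma$ are then free of $w$, because $\sum p_mu_m=0$. The coefficient of $w^j$ therefore has the form $z^2R_j(z,\delta)$.

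For arbitrary values of the remaining choices, the coefficient of $w^j$ becomes

$$z^2R_j+\Lambda_jz(\Phi_{r+j}-\Omega),$$

where $\Omega(z,\delta)$ is the coefficient of $w^0$ in $r^{-1}\sum_{m\le r}e^{zx_m}$. Note that $\Omega(0,\delta)=\Omega(z,0)=1$.

For any $\Lambda_j>0$, define $\Phi_{r+j}$ as $\Omega-zR_j/\Lambda_j$ with all multiples of $\delta^L$ deleted. This is a polynomial equal to one at $z=0$, and it makes the coefficient of $w^j$ divisible by $\delta^L$. Doing this for $j=1,\dots,\ell$ achieves the aim, since $w^{\ell+1}$ has weight $L$.

Let $f$ be the centered logistic density with variance $B^2/4$. Each derivative of $f$ is bounded in absolute value by a multiple of $f$, and $\log f$ is Lipschitz. Put

$$f_m=\Phi_m(-\partial_y,\delta)f.$$

At stage $j$, choose $\Lambda_j$ so large that $|\partial_yR_j(-\partial_y,0)f|\le\Lambda_jf/4$. These choices do not depend on $\delta$. For all small $\delta$ we then have $f/2\le f_m\le3f/2$ and $\int f_m=1$. The $f_m$ are thus densities, and they do not depend on $\varphi$.

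*Step 3: The causal models.* Among controls, let $M(1)=M(0)\sim p$, and give $Y_0$ the density $f_m(\cdot-u_m)$ in category $m$. Among the treated, draw $M(0)\sim p$, $M(1)\sim q$ and $Y_0\sim f$ independently. For everyone, set

$$Y_1(d,m)=Y_0-(1-d)u_m.$$

For small $\delta$, this defines a model $P_\varphi\in\mathcal P_{p,q}$ with $a=-u$. Only the baseline control sample has a distribution that depends on $\varphi$. Its density is $h_\varphi(y)=\sum_mp_mf_m(y-u_m)$.

By Taylor's theorem, $h_\varphi$ equals the terms of $\Gamma$ of weight below $L$, evaluated at $z=-\partial_y$ and applied to $f$, plus a remainder bounded by $C\delta^Lf$. Those terms are free of $\varphi$. Since $h_0\ge f/4$ for small $\delta$,

$$\int\frac{(h_\varphi-h_0)^2}{h_0}\le C'\delta^{2L}.$$

The squared total variation distance between the data distributions under $P_\varphi$ and $P_0$ is therefore at most $(1+C'\delta^{2L})^n-1$. Take $\delta=c_0n^{-1/(2L)}$, with $c_0$ so small that this distance is at most $(1-\alpha)/2$ for all $\varphi$.

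*Step 4: Expected length.* Uniformly in $\varphi$,

$$\theta(P_\varphi)=-\delta\operatorname{Re}(e^{i\varphi}\tilde q)+O(\delta^2).$$

By continuity, and after reducing $c_0$ if necessary, these values cover an interval $\mathcal I$ of length at least $|\tilde q|\delta$. Coverage under $P_\varphi$ implies that each point of $\mathcal I$ belongs to $\tilde\Theta$ with $P_0$-probability at least $(1-\alpha)/2$. Fubini's theorem, used as in Pratt (1961), gives

$$E_{P_0}|\tilde\Theta|\ge\int_{\mathcal I}\Pr\nolimits_{P_0}(x\in\tilde\Theta)\,dx\ge\tfrac12(1-\alpha)|\tilde q|\,c_0\,n^{-1/(2L)}.$$

For the final claim, take uniform $p$, any $q$ with $q_1\ne q_2$, and $r=\lceil(K+1)/2\rceil$. ∎
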